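# A Lagrangian Bound for the Pooling Problem That No Compact Semidefinite Relaxation Can Match

Claude

*Autonomous unpublished manuscript*

The Lagrangian relaxation of Adhya, Tawarmalani, and Sahinidis convexifies the products of the $r$ outflows of a pool with its $l$ qualities. We determine when a semidefinite program of polynomial size can do the same. Let the quality vector range over a fixed compact convex semialgebraic set $Q$. The Lagrangian subproblem then reduces to polynomially many linear minimizations over $Q$. We prove that the convex hull of the products nevertheless has exact semidefinite formulations of size polynomial in $r$ if and only if $Q$ is a polytope. We also construct networks with one blending pool and two qualities in which the Lagrangian bound, taken over the true range of pool qualities, is not matched for all prices by any one semidefinite relaxation of polynomial size. With four qualities, the required size is exponential in a power of $r$.

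## 1. Introduction

In a pooling network, raw materials are mixed in tanks before they are blended into products. Every stream leaving a tank has the same composition. The model therefore contains the product of each outflow with each quality of the tank, and a branch-and-bound algorithm must relax these bilinear terms to obtain lower bounds.

There are two ways to do so. One can write down a convex relaxation explicitly, as a linear, second-order cone, or semidefinite program. Or one can dualize constraints and solve nonconvex Lagrangian subproblems. The second route requires more machinery, so it is important to know whether it yields anything that the first cannot.

Adhya, Tawarmalani, and Sahinidis [1] compared the two routes. Their Lagrangian bound equals the McCormick bound [19] for one quality and can exceed it for several. This advantage turned out to depend on the linear program chosen for comparison, since the compact *pq*-relaxation dominates their bound [25]. One might expect that, for a fixed number of qualities, a well-chosen compact relaxation always catches up.

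The purpose of this paper is to show that it does not. We keep the subproblem of [1] but allow its box of qualities to be contracted to any valid convex region $Q\subset\mathbb R^l$. The subproblem then optimizes over

$$K_r(Q)=\operatorname{conv}\{(x,\,xq^T):\ x\in[0,1]^r,\ q\in Q\}.$$

For fixed $l$, this takes $O(r^l)$ linear minimizations over $Q$. If $Q$ is a fixed polytope, $K_r(Q)$ has a linear formulation of size $O(r)$. For every other compact convex semialgebraic $Q$, and all large $r$, we prove the following, where $\gamma>0$ is an absolute constant.

- Every semidefinite formulation of $K_r(Q)$ has size at least $r^{\gamma(\log r)^{1/4}}$.
- If $Q$ is curved in three independent directions, as the ball in $\mathbb R^4$ is, the size is at least $\exp(\gamma r^{1/45})$.
- Every second-order cone formulation has size at least $1.06^r$.

The range of a single quality is an interval, whereas the true range of two qualities can be curved. The distinction drawn in [1] between one quality and several therefore persists against all compact semidefinite relaxations. Our results concern exact formulations that do not depend on the prices. They do not exclude good approximations.

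Section 2 states the problem, and section 3 reviews earlier work. Section 4 defines the Lagrangian bound. Section 5 derives two consequences of the existence of a small formulation of $K_r(Q)$, and section 6 uses them to prove the lower bounds. Section 7 constructs the pooling networks.

## 2. Problem Description

We use the model of [1]. Stream $i$ enters pool $j$ with flow $f_{ij}$, unit cost $c_{ij}$, and qualities $\lambda_{ijw}$, $w=1,\dots,l$. Pool $j$ has quality vector $q_j$ and sends $x_{jk}$ to product $k$, which has price $d_k$, demand $S_k$, and specifications $Z_{kw}$.

(*P*)

$$\min\ \sum_{j}\sum_i c_{ij}f_{ij}-\sum_k d_k\sum_j x_{jk}$$

$$\text{s.t.}\quad \sum_i f_{ij}=\sum_k x_{jk}\qquad\text{for all } j\tag{1}$$

$$\sum_i\lambda_{ijw}f_{ij}=\sum_k\xi_{jkw}\qquad\text{for all } j,w\tag{2}$$

$$\sum_j x_{jk}\le S_k\qquad\text{for all } k\tag{3}$$

$$\sum_j\xi_{jkw}\le Z_{kw}\sum_j x_{jk}\qquad\text{for all } k,w\tag{4}$$

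$$\xi_{jkw}=x_{jk}q_{jw}\qquad\text{for all } j,k,w\tag{5}$$

$$f^{\rm L}\le f\le f^{\rm U},\qquad x^{\rm L}\le x\le x^{\rm U},\qquad q_j\in Q_j\quad\text{for all } j\tag{6}$$

In [1], each $Q_j$ is a box. The feasible set does not change if $Q_j$ is contracted to a compact convex set containing every feasible value of $q_j$. A *direct stream* is a pool with a single feed, and its $Q_j$ is a point.

A *semidefinite formulation of size $s$* of a set $K$ is a description

$$K=\{z:\ \text{there is } y \text{ with } (z,y)\in\mathcal A \text{ and } M(z,y)\succeq0\},\tag{7}$$

where $\mathcal A$ is an affine subspace and $M$ is an affine map into the symmetric $s\times s$ matrices. Auxiliary variables and equations are not counted, and the coefficients are arbitrary real numbers. The formulation is *linear* if $M$ is diagonal. It is a *second-order cone formulation* if $M$ is block diagonal with blocks of order at most two. Larger second-order cones reduce to such blocks with a linear increase in size. Affine images and affine sections do not increase the size.

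Logarithms are natural. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

## 3. Literature Review

The pooling problem goes back to Haverly [13]. Lagrangian bounds were developed by Ben-Tal et al. [5] and Adhya et al. [1], and were compared with linear relaxations by Tawarmalani and Sahinidis [25] and Gupte et al. [12].

Later work describes convex hulls of pooling substructures. Luedtke et al. [18] treat one pool, one product, and one quality. Dey et al. [8] obtain compact linear formulations for a pool with bounds on either its inflows or its outflows. Jalilian and Kocuk [14] allow both kinds of bounds and obtain a second-order cone formulation of exponential size.

The closest limitations on semidefinite formulations are of two kinds. First, Scheiderer [23] showed that some convex semialgebraic sets have no formulation at all; see also Fawzi [9]. This does not apply here, because $K_r(Q)$ has a formulation whenever $Q$ does.

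Second, certain polytopes require large formulations. Lee, Raghavendra, and Steurer [17] proved this for the correlation polytope, which covers the case where $Q$ is a box and $l=r$. Kothari and Lin [16] recently obtained exponential bounds for constraint satisfaction problems. A recent preprint [21] does so for the perfect matching polytope, over which optimization is easy. These bounds persist under small approximation errors. In contrast, for fixed $Q$, the set $K_r(Q)$ has linear approximations of polynomial size at every inverse-polynomial accuracy (section 4). The obstruction studied here must therefore come from exactness itself.

Our proofs use several known ideas:

- the factorization of valid inequalities through a formulation [11];
- the study of such a factorization near a generic smooth point [9, 23];
- the conversion of low rank into low polynomial degree, due to Razborov [22] and Sherstov [24], followed by Markov's inequality as in Nisan and Szegedy [20];
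- the use of matrix entropy to control a semidefinite factorization, which appears in a different form in [17];
- for second-order cones, the counting lemma of Kaibel and Weltge [15], applied in the spirit of Fawzi and Parrilo [10].

## 4. Lagrangian Lower Bounding

Let (*LRP*) be the Lagrangian dual of (*P*) in which (1)−(4) are dualized and (5)−(6) are kept. When the $Q_j$ are boxes, this is the relaxation of [1]. Let $\mathcal X$ be the set of $(f,x,\xi)$ that satisfy (5)−(6) for some $q$. The three propositions of this section are standard.

**Proposition 4.1.** *If (P) is feasible, the value of (LRP) is the least cost of a point of $\operatorname{conv}\mathcal X$ that satisfies (1)−(4).*

*Proof.* The Lagrangian is affine in $(f,x,\xi)$, so $\mathcal X$ may be replaced by its convex hull. This hull is compact, and the minimax theorem applies. □

The subproblem separates into a linear function of $f$ over a box and one bilinear problem for each pool. For a pool with $r$ outflows in $[0,1]$, the bilinear problem is

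(*XQ*)

$$\min\ \sum_{k=1}^r x_k(\beta_k+\alpha_k\cdot q)\qquad\text{s.t. } x\in[0,1]^r,\ q\in Q.$$

This is linear optimization over $K_r(Q)$. For other flow bounds, the relevant hull is an affine image of the face $x_{r+1}=1$ of $K_{r+1}(Q)$.

**Proposition 4.2.** *For fixed $l$, (XQ) reduces in polynomial time to $O(r^l)$ linear minimizations over $Q$.*

*Proof.* The hyperplanes $\beta_k+\alpha_k\cdot q=0$ with $\alpha_k\ne0$ divide $\mathbb R^l$ into $O(r^l)$ open cells, which can be listed in polynomial time. On the closure of each cell, one vector $x\in\{0,1\}^r$ is optimal throughout. For each such vector, minimize over $q\in Q$, and keep the best result. □

Similar enumerations appear in [2, 7]. If $Q$ is fixed and defined by polynomial inequalities with rational coefficients, each minimization to accuracy $\epsilon$ takes time polynomial in the input length and $\log(1/\epsilon)$ [4].

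**Proposition 4.3.** *If $Q$ is a polytope with $v$ vertices, then $K_r(Q)$ has a linear formulation of size $2rv$. If a compact convex set $Q$ has a semidefinite or second-order cone formulation of size $s_0$, then $K_r(Q)$ has one of the same type and of size $2^r(s_0+1)$.*

*Proof.* For vertices $q^1,\dots,q^v$, use

$$x=\sum_i x^i,\qquad \xi=\sum_i x^i(q^i)^T,\qquad 0\le x^i_k\le\mu_i,\qquad \sum_i\mu_i=1.$$

In general, $K_r(Q)$ is the convex hull of the $2^r$ compact sets $\{(x,xq^T):q\in Q\}$, $x\in\{0,1\}^r$. Each is an affine image of $Q$, and the disjunctive construction [3] applies. □

In particular, a fixed $Q$ can be replaced by the convex hull of the grid cubes of side $\epsilon$ that meet it. This gives a linear relaxation of size $O(r\epsilon^{-l})$ with error at most $\epsilon$ in each coordinate.

## 5. Properties of the Lagrangian Subproblem

From now on, $Q$ is nonempty, compact, convex, and semialgebraic. We use two facts from [4]. A semialgebraic set has finitely many connected components. A semialgebraic map on an open set is $C^3$ on a dense open semialgebraic subset.

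Let $h(\nu)=\max_{q\in Q}\nu\cdot q$. Wherever $h$ is differentiable, $\nabla h(\nu)\in Q$ and $h(\nu)=\nu\cdot\nabla h(\nu)$. The *curvature rank* of $Q$ is the largest rank of $\nabla^2h$ at a point near which $h$ is $C^3$. For a ball in $\mathbb R^l$, it is $l-1$.

**Lemma 5.1.** *If $Q$ is not a polytope, its curvature rank is at least one.*

*Proof.* If the rank is zero, $\nabla h$ is constant on each of the finitely many components of a dense open set. Call its values $q^1,\dots,q^v$. Then $h(\nu)=\max_i\nu\cdot q^i$ on a dense set, and hence everywhere. Thus $Q=\operatorname{conv}\{q^1,\dots,q^v\}$. □

The next lemma is the usual duality statement for formulations [11].

**Lemma 5.2.** *If an affine function $g$ is nonnegative on the nonempty set (7), there is $A\succeq0$ such that $g(z)=\langle A,M(z,y)\oplus1\rangle$ for every feasible pair $(z,y)$. The matrix $A$ may be taken to have the same diagonal blocks as $M\oplus1$.*

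*Proof.* Restrict $M$ to the sum of the ranges of its feasible values, and restrict $\mathcal A$ to the affine hull of the feasible pairs. The system becomes strictly feasible, so the dual of minimizing $g$ is attained without a gap. The last diagonal entry of $A$ carries the nonnegative optimal value. Entries outside the diagonal blocks can be set to zero. □

We now introduce the objectives that will prove difficult. A family of centers $a_1,\dots,a_n\in\mathbb R^m$ and radii $\delta_1,\dots,\delta_n>0$ is *separated* if

$$|a_i-a_{i'}|\ge3\max(\delta_i,\delta_{i'})\qquad\text{for all } i\ne i'.$$

For such a family, define

$$F(e,t)=1+\sum_{i=1}^n e_i\left(\frac{|t-a_i|^2}{\delta_i^2}-1\right),\qquad e\in[0,1]^n,\ t\in\mathbb R^m.\tag{8}$$

Here $t$ is a local coordinate on the boundary of $Q$, and term $i$ represents a product that is profitable only in a small cap around $a_i$.

A *selection* is an injective map $\sigma$ from a subset of $\{1,\dots,n\}$ into $\{1,\dots,r\}$. For $x\in\{0,1\}^r$, let $x_\sigma\in\{0,1\}^n$ have entries $x_{\sigma(i)}$, with zeros where $\sigma$ is undefined.

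**Theorem 5.3.** *Suppose that $Q$ has curvature rank at least $m\ge1$ and that $K_r(Q)$ has a semidefinite formulation of size $s$. For every separated family in $\mathbb R^m$, there are square matrices $U_\sigma$ and $G(x,t)$ of order $s+1$, with $G$ affine in $t$, such that*

$$F(x_\sigma,t)=\|U_\sigma G(x,t)\|^2\tag{9}$$

*for all selections $\sigma$, all $x\in\{0,1\}^r$, and all $t\in\mathbb R^m$. These matrices have the same diagonal blocks as $M\oplus1$.*

*Proof.* The proof has three parts.

*A smooth patch.* Choose an affine map $\nu:\mathbb R^m\to\mathbb R^l$ such that, on some ball, $h$ is $C^3$ near $\nu(t)$ and $H(t)=h(\nu(t))$ has positive definite Hessian. Put $q(t)=\nabla h(\nu(t))\in Q$.

For $x\in\{0,1\}^r$, take the feasible pair in (7) with $z=(x,xq(t)^T)$ and with $y$ of least norm. Let $Y(x,t)$ be the positive semidefinite square root of $M(z,y)\oplus1$. These finitely many maps are semialgebraic in $t$, so they are all $C^2$ on a smaller ball. After an affine change of $t$ and a further restriction, we may assume that the ball is centered at $0$ and that $\nabla^2H(0)=2I$.

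*Valid inequalities.* For small $\rho>0$, define the affine functions

$$P_i(q)=\frac{H(\rho a_i)-\nu(\rho a_i)\cdot q}{\rho^2\delta_i^2}-1.$$

Each is at least $-1$ on $Q$. For $i\ne i'$ and $q\in Q$,

$$\begin{aligned}\rho^2\delta_i^2P_i(q)+\rho^2\delta_{i'}^2P_{i'}(q)&\ge H(\rho a_i)+H(\rho a_{i'})-2H\!\left(\rho\tfrac{a_i+a_{i'}}2\right)-\rho^2(\delta_i^2+\delta_{i'}^2)\\&=\rho^2\left(\tfrac12|a_i-a_{i'}|^2-\delta_i^2-\delta_{i'}^2\right)+O(\rho^3).\end{aligned}$$

By separation, this is positive for small $\rho$. Hence at most one $P_i$ is negative at any point of $Q$, and

$$1+\sum_{i}x_{\sigma(i)}P_i(q)\ge0\qquad\text{on }[0,1]^r\times Q.\tag{10}$$

The left side is affine in $(x,xq^T)$, so (10) is valid for $K_r(Q)$. By lemma 5.2, there is a matrix $U_\sigma^\rho$ such that the left side of (10) at $(x,q(t))$ equals $\|U^\rho_\sigma Y(x,t)\|^2$.

*Passage to the limit.* We may assume that $U_\sigma^\rho$ vanishes on the orthogonal complement of the span of all columns of all $Y(x,t)$. Finitely many of these matrices supply that span, and at the corresponding points the left side of (10) is $O(\rho^{-2})$. Therefore $\|U_\sigma^\rho\|=O(\rho^{-1})$.

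Put $G^\rho(x,t)=Y(x,0)+\rho\,t\cdot\nabla Y(x,0)$. For each fixed $t$, Taylor's theorem gives

$$U_\sigma^\rho Y(x,\rho t)=U_\sigma^\rho G^\rho(x,t)+O(\rho).$$

Moreover, $\nu(a)\cdot q(t)=H(t)+\nabla H(t)\cdot(a-t)$, so

$$P_i(q(\rho t))=|t-a_i|^2/\delta_i^2-1+O(\rho).$$

It follows that $\|U_\sigma^\rho G^\rho(x,t)\|^2\to F(x_\sigma,t)$ as $\rho\to0$.

Let $W=\sum_\sigma(U_\sigma^\rho)^TU_\sigma^\rho$. Replace $U_\sigma^\rho$ by $U_\sigma^\rho W^{-1/2}$ and $G^\rho$ by $W^{1/2}G^\rho$, with the inverse taken on the range of $W$. The products do not change. The new $U^\rho_\sigma$ have operator norm at most one, and the new $\|G^\rho(x,t)\|^2$ tends to $\sum_\sigma F(x_\sigma,t)$. A convergent subsequence gives (9). Every step preserves the diagonal blocks. □

The next theorem extracts scalar affine functions from (9). Each is negative at its own center. If the formulation is small, however, their sums can grow only like a square root.

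**Theorem 5.4.** *Under the hypotheses of theorem 5.3, consider a separated family with $n\le r$ centers in $[0,1]^m$. Let $\Gamma\ge1$ bound $|t-a_i|^2/\delta_i^2$ for all $i$ and all $t\in[0,1]^m$. Put*

$$R=(m+1)(s+1),\quad b=\lfloor r/n\rfloor,\quad J=\lceil10(m+1)\Gamma(1+\log (nR))\rceil,\quad\theta=4n^2J/b.$$

*Suppose that $\theta\le1$ and that the integer $D\ge1$ satisfies*

$$Rn^2\Gamma\,\theta^{D/2}\le1.\tag{11}$$

*Then there are affine functions $g_1,\dots,g_n$ on $\mathbb R^m$ with $g_i(a_i)\le-1/6$ such that, for all $t\in[0,1]^m$ and $A\subseteq\{1,\dots,n\}$,*

$$\Big|\sum_{i\in A}g_i(t)\Big|\le6D^2\Big(1+\sum_{i\in A}\frac{|t-a_i|^2}{\delta_i^2}\Big)^{1/2}.\tag{12}$$

*Proof.* Form $n$ disjoint groups of $b$ products, and fix all other flows at zero. Let $\sigma$ be a uniformly random selection with $\sigma(i)$ in group $i$ for every $i$. The proof has five parts.

*Normalization.* Write $G(x,t)=G_0(x)+t_1G_1(x)+\dots+t_mG_m(x)$. Stack $G_0,\dots,G_m$ vertically into $\hat G(x)$, and put

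$$B(x)=\hat G(x)\hat G(x)^T,\qquad V_\sigma(t)=(U_\sigma,\ t_1U_\sigma,\ \dots,\ t_mU_\sigma).$$

Then $B(x)\succeq0$ has order $R$, $V_\sigma$ is affine in $t$, and

$$F(x_\sigma,t)=\operatorname{tr}V_\sigma(t)B(x)V_\sigma(t)^T.\tag{13}$$

Let $W$ be the average of $V_\sigma(t)^TV_\sigma(t)$ over $\sigma$ and over the $m+1$ points $t$ consisting of $0$ and the unit vectors. Replace $V_\sigma$ by $V_\sigma W^{-1/2}$ and $B$ by $W^{1/2}BW^{1/2}$. This preserves (13), and $\operatorname{tr}B(x)$ becomes the corresponding average of $F(x_\sigma,t)$. Thus

$$\mathbb E\,V_\sigma(0)^TV_\sigma(0)\preceq(m+1)I,\qquad\operatorname{tr}B(x)\le n\Gamma.\tag{14}$$

*Two nearby square roots.* Let the $\omega_k$ be independent and uniform on $[0,1]$, and independent of $\sigma$. For $j=0,\dots,J$, put $\pi_j=(1+j/J)/(4n)$, and let $x^j_k$ be the indicator of $\omega_k\le\pi_j$. Define

$$B_j=\mathbb E[B(x^0)\mid x^j].$$

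Given $x^j$, the vectors $x^0$ and $x^{j+1}$ are independent. Hence $B_{j+1}=\mathbb E[B_j\mid x^{j+1}]$. Since $F$ is affine in its first argument,

$$\|V_\sigma(t)B_j^{1/2}\|^2=F(\kappa_jx^j_\sigma,t),\qquad\kappa_j=\pi_0/\pi_j\in[\tfrac12,1].\tag{15}$$

For positive semidefinite $X,X'$ with the range of $X$ contained in that of $X'$,

$$\operatorname{tr}X(\log X-\log X')-\operatorname{tr}X+\operatorname{tr}X'\ge\|X^{1/2}-X'^{1/2}\|^2.$$

To see this, expand both sides in eigenbases of the two matrices and use $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. With $\Phi_j=\mathbb E\operatorname{tr}B_j\log B_j$, we obtain

$$\Phi_j-\Phi_{j+1}\ge\mathbb E\|B_j^{1/2}-B_{j+1}^{1/2}\|^2.$$

The number $\tau=\mathbb E\operatorname{tr}B_j$ does not depend on $j$, and $0<\tau\le1+(\Gamma-1)/4\le\Gamma$. By (14), $\Phi_0\le\tau\log(n\Gamma)$. By Jensen's inequality, $\Phi_J\ge\tau\log(\tau/R)$. Therefore

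$$\Phi_0-\Phi_J\le\tau\log(nR)+\tau\log(\Gamma/\tau)\le\Gamma(1+\log(nR)).$$

We can thus fix $j<J$ such that $\Delta=B_j^{1/2}-B_{j+1}^{1/2}$ satisfies

$$\mathbb E\|\Delta\|^2\le\frac1{10(m+1)}.\tag{16}$$

*The affine functions.* Let $y=(x^j,x^{j+1})$. For $e\in\{0,1\}^n$, define

$$C_t(\sigma,y)=\langle V_\sigma(0)B_j^{1/2},\,V_\sigma(t)B_{j+1}^{1/2}\rangle,\qquad\varphi(e,t)=\mathbb E[C_t\mid x^j_\sigma=0,\ x^{j+1}_\sigma=e].$$

The conditioning event has the same positive probability for every $\sigma$, so $\sigma$ remains uniform. The function $\varphi$ is affine in $t$. On the conditioning event, the first matrix in $C_t$ has norm one, so (15) gives

$$|\varphi(e,t)|\le F(\kappa_{j+1}e,t)^{1/2}.\tag{17}$$

When $e=0$, the second matrix has norm one for every $t$. Being affine in $t$, it is constant. Thus $\varphi(0,t)$ is a constant $\varphi_0$. The conditioning event now has probability at least $1-n\pi_{j+1}\ge1/2$. By (14) and (16),

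$$1-\varphi_0=\tfrac12\,\mathbb E\big[\|V_\sigma(0)\Delta\|^2\ \big|\ x^{j+1}_\sigma=0\big]\le\mathbb E\|V_\sigma(0)\Delta\|^2\le\tfrac1{10}.$$

Let $\mathbf 1_i$ be the $i$th unit vector, and set $g_i(t)=\varphi(\mathbf 1_i,t)-\varphi_0$. By (17),

$$g_i(a_i)\le\sqrt{1/2}-9/10<-1/6.$$

*Low degree.* Fix $t\in[0,1]^m$. The matrix $C_t(\sigma,y)$ has rank at most $R^2$, and its entries are at most $n\Gamma$ in absolute value. Expanding its columns in an orthonormal basis of their span in $L^2(\sigma)$ gives

$$C_t(\sigma,y)=\zeta(\sigma)\cdot\eta(y),\qquad\mathbb E|\zeta|^2\le R^2,\qquad\mathbb E|\eta|^2\le(n\Gamma)^2.$$

The coordinates $y_k=(x_k^j,x_k^{j+1})$ are independent. Take the Hoeffding decomposition $\eta=\sum_T\eta_T$. Its terms are mutually orthogonal, $\eta_T$ depends only on the coordinates in $T$, and conditioning on a set of coordinates retains exactly the terms indexed by its subsets. Consequently,

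$$\varphi(e,t)=\sum_{I\subseteq\{1,\dots,n\}}\varphi_I(e),\qquad\varphi_I(e)=\mathbb E_\sigma\big[\zeta(\sigma)\cdot\eta_{\sigma(I)}\big],$$

where $\eta_{\sigma(I)}$ is evaluated at $y_{\sigma(i)}=(0,e_i)$, $i\in I$. The term $\varphi_I$ depends only on the $e_i$ with $i\in I$.

Each of the values $(0,0)$ and $(0,1)$ has probability at least $1/(4nJ)$. At these arguments, therefore, $|\eta_T|^2\le(4nJ)^{|T|}\,\mathbb E|\eta_T|^2$. The set $\sigma(I)$ is uniform over $b^{|I|}$ sets $T$. Let $\mu_I^2$ be the sum of $\mathbb E|\eta_T|^2$ over them. Different $I$ give different sets, so $\sum_I\mu_I^2\le(n\Gamma)^2$. By the Cauchy−Schwarz inequality,

$$|\varphi_I(e)|\le R\,(\theta/n)^{|I|/2}\mu_I.$$

A second application, followed by (11), gives

$$\sum_{|I|>D}|\varphi_I(e)|\le Rn\Gamma\Big(\sum_{u>D}\frac{\theta^u}{u!}\Big)^{1/2}\le Rn\Gamma\,\theta^{D/2}\le\frac1n.$$

Thus $\tilde\varphi=\sum_{|I|\le D}\varphi_I$ has degree at most $D$ and is within $1/n$ of $\varphi(\cdot,t)$ on all of $\{0,1\}^n$.

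*Markov's inequality.* Let $e_i$, $i\in A$, be independent and equal to one with probability $u$, and let the other entries be zero. Then $\psi(u)=\mathbb E\tilde\varphi(e)$ is a polynomial of degree at most $D$. Write $\Lambda\ge1$ for the square root in (12). By (17), $|\psi|\le\Lambda+1/n\le2\Lambda$ on $[0,1]$.

Markov's inequality states that $\max_{[0,1]}|\psi'|\le2D^2\max_{[0,1]}|\psi|$. Hence $|\psi'(0)|\le4D^2\Lambda$. Finally,

$$\psi'(0)=\sum_{i\in A}\big(\tilde\varphi(\mathbf 1_i)-\tilde\varphi(0)\big)$$

differs from $\sum_{i\in A}g_i(t)$ by at most $2$. This proves (12). □

## 6. Comparisons of Bounds

**6.1. One Quality.** A compact convex subset of the line is an interval. Contraction therefore changes nothing in the conclusion of [1] for this case.

**Theorem 6.1.** *If $l=1$, the value of (LRP) is that of a linear program whose size is linear in the number of variables of (P) and whose constraints do not depend on the prices.*

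*Proof.* Apply proposition 4.1, and then proposition 4.3 with $v\le2$. □

**6.2. Several Qualities.** One direction of curvature already rules out a compact formulation. The difficult objectives place their caps in the gaps of a Cantor set. Below, $\gamma>0$ and the threshold for "large $r$" are absolute constants.

**Theorem 6.2.** *Let $Q$ be a compact convex semialgebraic set that is not a polytope. For large $r$, every semidefinite formulation of $K_r(Q)$ has size at least $r^{\gamma(\log r)^{1/4}}$.*

*Proof.* By lemma 5.1, we may take $m=1$. Put $L=\lfloor(\log r)/10\rfloor$. Consider the $n=2^L-1$ closed intervals at levels $0,\dots,L-1$ of the middle-thirds construction on $[0,1]$. Give the interval $I$ its midpoint $a_I$ as center and $\delta_I=|I|/18$ as radius.

If $I'\ne I$ and $|I'|\le|I|$, then $a_{I'}$ lies outside the open middle third of $I$. Hence $|a_I-a_{I'}|\ge3\delta_I$, and the family is separated. We may take $\Gamma=36\cdot9^L$.

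Assume that $\log R\le(\log r)^2$, since otherwise we are done. We have $n^3\Gamma\le36\cdot72^L\le36r^{0.43}$. For large $r$, this gives $\theta\le r^{-1/2}$ and $n^2\Gamma\le r$. Thus (11) holds with

$$D=\lceil4\log R/\log r\rceil+4.$$

Let $g_I$ be the functions of theorem 5.4. An affine function is at most its midpoint value on one half of an interval. Hence $g_I\le-1/6$ throughout the left third or the right third of $I$. Starting with $I_0=[0,1]$, let $I_{i+1}$ be such a third of $I_i$. Choose $t\in I_L$.

For every $i<L$, we then have $g_{I_i}(t)\le-1/6$ and $|t-a_{I_i}|\le9\delta_{I_i}$. Inequality (12) for these $L$ intervals gives

$$L/6\le6D^2\sqrt{1+81L}.$$

Therefore $D\ge L^{1/4}/19$, and

$$\log R\ge\tfrac14\big(L^{1/4}/19-5\big)\log r.$$

Since $R=2(s+1)$, the theorem follows. □

Together with proposition 4.3, this gives the classification.

**Corollary 6.3.** *For a fixed compact convex semialgebraic set $Q$, the sets $K_r(Q)$ have semidefinite formulations of size polynomial in $r$ if and only if $Q$ is a polytope. In that case, they have linear formulations of size $O(r)$.*

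With three directions of curvature, caps of equal size can be packed densely enough to give a much larger bound.

**Theorem 6.4.** *Let $Q$ be a compact convex semialgebraic set of curvature rank at least three. For large $r$, every semidefinite formulation of $K_r(Q)$ has size at least $\exp(\gamma r^{1/45})$.*

*Proof.* Take $m=3$ and $N=\lfloor r^{4/45}\rfloor$. Use the $n=N^3$ centers $\{1/N,\dots,1\}^3$, all with radius $1/(3N)$. This family is separated, and we may take $\Gamma=27N^2$.

Put $\gamma_0=10^{-5}$, and suppose that $1+\log(nR)\le\gamma_0N^{1/4}$. Then $J\le1081\gamma_0N^{9/4}$, and

$$\theta\le8n^3J/r\le8648\gamma_0<\exp(-2).$$

Thus (11) holds with $D=\lceil\log(Rn^2\Gamma)\rceil$, which is at most $2\gamma_0N^{1/4}$ for large $r$.

At each of the eight vertices $t$ of $[0,1]^3$, apply (12) to the indices with $g_i(t)\ge0$ and then to the remaining indices. Each $|g_i(a_i)|$ is at most the sum of $|g_i(t)|$ over the vertices. Therefore

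$$N^3/6\le\sum_i|g_i(a_i)|\le96D^2\sqrt{1+27N^5}\le384\sqrt{28}\,\gamma_0^2N^3.$$

This is a contradiction. Hence $1+\log(nR)>\gamma_0N^{1/4}$, which proves the theorem. □

For second-order cones, the exponential construction of proposition 4.3 is optimal up to the base of the exponent.

**Theorem 6.5.** *Let $Q$ be a compact convex semialgebraic set that is not a polytope. For large $r$, every second-order cone formulation of $K_r(Q)$ has size at least $1.06^r$.*

*Proof.* Apply theorem 5.3 with $m=1$, $n=r$, $a_i=i$, and $\delta_i=1/3$. Use the selections that are the identity on a set $A\subseteq\{1,\dots,r\}$, and identify $x$ with its support. There are at most $2s+1$ entries in the diagonal blocks of $U_AG(x,t)$. Each has the form

$$u(A)\cdot\big(v(x)+t\,v'(x)\big),\qquad u,v,v'\in\mathbb R^2.$$

For one such entry, let $\mathcal N$ be the set of pairs $(A,x)$ at which it is a nonzero constant function of $t$.

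If $A\cap x=\emptyset$, the squares of the entries sum to one for all $t$. Hence the sets $\mathcal N$ cover all $3^r$ disjoint pairs. If $A\cap x=\{i\}$, all entries vanish at $t=a_i$, so the pair lies in no $\mathcal N$.

Kaibel and Weltge [15] show that a Cartesian product of two families of subsets of $\{1,\dots,r\}$ contains at most $2^r$ disjoint pairs if it contains no pair with intersection of size one. We apply this to the two parts of $\mathcal N$, noting that $u(A)\ne0$ on $\mathcal N$.

If $v'(x)\ne0$, membership means that $v'(x)$ spans $u(A)^\perp$ and that $v(x)$ is not a multiple of $v'(x)$. These pairs form products $\mathcal F_\ell\times\mathcal G_\ell$, indexed by the line $\ell=u(A)^\perp$. The $\mathcal F_\ell$ are disjoint, and so are the $\mathcal G_\ell$. The number of disjoint pairs in them is at most

$$\sum_\ell\min\big(2^r,|\mathcal F_\ell||\mathcal G_\ell|\big)\le2^{r/2}\sum_\ell\sqrt{|\mathcal F_\ell||\mathcal G_\ell|}\le2^{3r/2}.$$

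If $v'(x)=0$, membership means that $v(x)$ spans a line different from $u(A)^\perp$. Label the at most $2^{r+1}$ lines that occur by distinct strings of $r+1$ bits. Two different labels differ in some bit, so these pairs are a union of $2(r+1)$ products.

It follows that

$$(2s+1)\big(2^{3r/2}+(r+1)2^{r+1}\big)\ge3^r.$$

Since $3/2^{3/2}>1.06$, the theorem follows. □

The case of a disk has a consequence for the matrix cube problem of Ben-Tal and Nemirovski [6].

**Corollary 6.6.** *The set of tuples $(A_1,\dots,A_r)$ of real symmetric $2\times2$ matrices such that $I+\sum_kx_kA_k\succeq0$ for all $x\in[0,1]^r$ has no semidefinite formulation of size polynomial in $r$.*

*Proof.* The least eigenvalue of $A$ is the minimum, over the unit disk $Q$, of

$$\tfrac12(A_{11}+A_{22})+\tfrac12(A_{11}-A_{22})q_1+A_{12}q_2.$$

The set in question is therefore linearly isomorphic to the polar of $K_r(Q)$. By lemma 5.2, taking a polar increases the size by at most one. Since $K_r(Q)$ is closed, convex, and contains $0$, it equals its bipolar. Now apply theorem 6.2. □

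## 7. Pooling Networks with Curved Quality Ranges

It remains to show that curved regions arise under linear blending and that the lower bounds can be detected through prices alone.

**The network.** Fix $l\ge2$. Put $\varepsilon_w=-1$ for $w<l$ and $\varepsilon_l=1$. There are $r+l$ products, and all specifications equal $3$.

There is one blending pool. We write its qualities as $q_w=3+\varepsilon_wu_w$, and its $2^l$ feeds correspond to the vertices of the box $u\in[1,3]^l$. A direct stream *of type $w$* has quality $3-\varepsilon_w$ in coordinate $w$ and quality $3$ in the others.

Product $k$ receives $x_k\in[0,1]$ from the pool and $y_{kw}\in[0,3]$ from a direct stream of each type $w$. Constraints (4) become

$$y_{kw}\le x_ku_w\quad(w<l),\qquad y_{kl}\ge x_ku_l.\tag{18}$$

Each $y_{kw}$ has its own direct stream, with one exception: the last $l$ products share a single stream of type $l$, whose supply is at most $l+1$. The flow bounds also fix $y_{r+w,w}=1$ for $w<l$, and $x_{r+l}=1$. All other supplies and all demands are large enough to be redundant.

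**Lemma 7.1.** *The set of feasible values of $u$ is*

$$Q=\Big\{u\in[1,3]^l:\ u_l\Big(1+\sum_{w<l}\frac1{u_w}\Big)\le l+1\Big\}.$$

*It is convex, has a second-order cone formulation, and has curvature rank at least $l-1$. Every $u\in Q$ and $(x_1,\dots,x_r)\in[0,1]^r$ extend to a feasible solution in which all of (18) are equalities.*

*Proof.* By (18), $x_{r+w}\ge1/u_w$ for $w<l$. The supply of the shared stream then gives the stated inequality. Conversely, for $u\in Q$, take $x_{r+w}=1/u_w$ for $w<l$, and $y_{kw}=x_ku_w$ for all $k,w$.

The inequality is equivalent to $u_l^2+\sum_{w<l}u_l^2/u_w\le(l+1)u_l$, which is representable by second-order cones.

Put $\chi=1+\sum_{w<l}1/u_w$. Near $(2,\dots,2)$, the boundary of $Q$ is the graph $u_l=(l+1)/\chi$. The second derivative of $1/\chi$ in a direction $v\ne0$ is

$$\frac2{\chi^3}\Big[\Big(\sum_{w<l}\frac{v_w}{u_w^2}\Big)^2-\chi\sum_{w<l}\frac{v_w^2}{u_w^3}\Big]\le-\frac2{\chi^3}\sum_{w<l}\frac{v_w^2}{u_w^3}<0,$$

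by the Cauchy−Schwarz inequality. Locally, $h(\cdot,1)$ is therefore the convex conjugate of the smooth function $-(l+1)/\chi$, whose Hessian is positive definite. Hence $h$ is smooth there, and its Hessian has rank at least $l-1$. □

The *trade vector* of a solution lists its purchases $f_{ij}$ and its sales $\sum_jx_{jk}$. It determines the objective for all prices. A *semidefinite relaxation* of a network is a set of the form (7) that contains every feasible trade vector. It *matches* (*LRP*) if, for all nonnegative $c$ and $d$, its bound is at least the value of (*LRP*).

**Theorem 7.2.** *Fix $l\ge2$. In the network above, contract the quality region of the pool to the range given by lemma 7.1.*

*(a) Each Lagrangian subproblem can be solved to accuracy $\epsilon$ in time polynomial in its input length and $\log(1/\epsilon)$.*

*(b) A second-order cone relaxation of size $O(2^r)$ matches (LRP).*

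*(c) For large $r$, every semidefinite relaxation that matches (LRP) has size at least $r^{\gamma(\log r)^{1/4}}$. If $l\ge4$, its size is at least $\exp(\gamma r^{1/45})$. If it uses only second-order cones, its size is at least $1.06^r$.*

*Proof.* Part (a) follows from proposition 4.2 and the remark after it. Part (b) follows from propositions 4.1 and 4.3 and lemma 7.1.

For (c), let $\mathcal L$ be the compact convex set of trade vectors of the points in proposition 4.1. Let $\mathcal R$ be a matching relaxation, intersected with the hyperplane on which total purchases equal total sales.

We claim that $\mathcal R\subseteq\mathcal L$. Otherwise, some real prices make a point of $\mathcal R$ strictly cheaper than the minimum over $\mathcal L$. Adding the same large constant to all $c_{ij}$ and $d_k$ makes the prices nonnegative and changes no cost on the hyperplane. This contradicts the matching property.

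For each quality $w$, consider the following linear function of the trade vector:

$$\sum_kZ_{kw}\sum_jx_{jk}-\sum_j\sum_i\lambda_{ijw}f_{ij}.\tag{19}$$

By (2), it is the sum of the slacks in (4) for that quality. Let $\mathcal R_0$ be the section of $\mathcal R$ on which all $l$ functions (19) vanish.

For $k\le r$, the flow $y_{kw}$ is a purchase, and $x_k$ is the sale of product $k$ minus $\sum_wy_{kw}$. Hence $(x_k,y_{kw})_{k\le r}$ is a linear function of the trade vector. We show that it maps $\mathcal R_0$ onto $K_r(Q)$.

By lemma 7.1, the image contains every $(x,xu^T)$ with $x\in[0,1]^r$ and $u\in Q$. Being convex, it contains $K_r(Q)$.

Conversely, a point of $\mathcal R_0\subseteq\mathcal L$ comes from a convex combination of points of $\mathcal X$, and this combination satisfies all of (4) with equality. Thus $y_{kw}$ is the average of $x_ku_w$ in the combination, and the image of the point lies in $K_r(Q)$.

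The set $K_r(Q)$ therefore has a formulation of the same type and size as $\mathcal R$. Theorems 6.2, 6.4, and 6.5 complete the proof. □

The convex hull of the feasible trade vectors matches (*LRP*). The lower bounds in (c) therefore also apply to every exact formulation of that hull.

## 8. Conclusions

For a fixed compact convex semialgebraic quality region, the bilinear terms of a pool have a compact exact semidefinite convexification precisely when the region is a polytope. In that case, linear programming already suffices. The Lagrangian subproblem, by contrast, needs only polynomially many linear minimizations over the region, whatever its shape. With one blending pool and two qualities, easy subproblems can thus give bounds that no compact, price-independent semidefinite relaxation reproduces exactly.

The order of growth for general semidefinite formulations remains open. For the disk, it lies between $r^{\gamma(\log r)^{1/4}}$ and $O(2^r)$, and we do not know whether a quasi-polynomial formulation exists. We also do not know whether, for fixed $Q$, approximations of size polynomial in $r$ and $\log(1/\epsilon)$ exist.

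## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956−1972.

(2) Alfaki, M.; Haugland, D. Strong Formulations for the Pooling Problem. *J. Global Optim.* **2013**, *56*, 897−916.

(3) Balas, E. Disjunctive Programming: Properties of the Convex Hull of Feasible Points. *Discrete Appl. Math.* **1998**, *89*, 3−44.

(4) Basu, S.; Pollack, R.; Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed.; Springer: Berlin, 2006.

(5) Ben-Tal, A.; Eiger, G.; Gershovitz, V. Global Minimization by Reducing the Duality Gap. *Math. Program.* **1994**, *63*, 193−212.

(6) Ben-Tal, A.; Nemirovski, A. On Tractable Approximations of Uncertain Linear Matrix Inequalities Affected by Interval Uncertainty. *SIAM J. Optim.* **2002**, *12*, 811−833.

(7) Boland, N.; Kalinowski, T.; Rigterink, F. A Polynomially Solvable Case of the Pooling Problem. arXiv:1508.03181, 2015.

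(8) Dey, S. S.; Kocuk, B.; Santana, A. A Study of Rank-One Sets with Linear Side Constraints and Application to the Pooling Problem. arXiv:1902.00739, 2019.

(9) Fawzi, H. The Set of Separable States Has No Finite Semidefinite Representation Except in Dimension 3×2. arXiv:1905.02575, 2019.

(10) Fawzi, H.; Parrilo, P. A. Exponential Lower Bounds on Fixed-Size PSD Rank and Semidefinite Extension Complexity. arXiv:1311.2571, 2013.

(11) Gouveia, J.; Parrilo, P. A.; Thomas, R. R. Lifts of Convex Sets and Cone Factorizations. *Math. Oper. Res.* **2013**, *38*, 248−264.

(12) Gupte, A.; Ahmed, S.; Dey, S. S.; Cheon, M. S. Relaxations and Discretizations for the Pooling Problem. *J. Global Optim.* **2017**, *67*, 631−669.

(13) Haverly, C. A. Studies of the Behavior of Recursion for the Pooling Problem. *ACM SIGMAP Bull.* **1978**, *25*, 19−28.

(14) Jalilian, M.; Kocuk, B. Improved Rank-One-Based Relaxations and Bound Tightening Techniques for the Pooling Problem. arXiv:2306.10810, 2023.

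(15) Kaibel, V.; Weltge, S. A Short Proof That the Extension Complexity of the Correlation Polytope Grows Exponentially. *Discrete Comput. Geom.* **2015**, *53*, 397−401.

(16) Kothari, P. K.; Lin, A. D. Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs. arXiv:2612.02300, 2026.

(17) Lee, J. R.; Raghavendra, P.; Steurer, D. Lower Bounds on the Size of Semidefinite Programming Relaxations. arXiv:1411.6317, 2014.

(18) Luedtke, J.; D'Ambrosio, C.; Linderoth, J.; Schweiger, J. Strong Convex Nonlinear Relaxations of the Pooling Problem. arXiv:1803.02955, 2018.

(19) McCormick, G. P. Computability of Global Solutions to Factorable Nonconvex Programs: Part I. *Math. Program.* **1976**, *10*, 147−175.

(20) Nisan, N.; Szegedy, M. On the Degree of Boolean Functions as Real Polynomials. *Comput. Complexity* **1994**, *4*, 301−313.

(21) OpenAI. Exponential PSD Rank of Positively Shifted Matching Matrices. Preprint, github.com/openai/math, 2026.

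(22) Razborov, A. A. Quantum Communication Complexity of Symmetric Predicates. *Izv. Math.* **2003**, *67*, 145−159.

(23) Scheiderer, C. Spectrahedral Shadows. *SIAM J. Appl. Algebra Geom.* **2018**, *2*, 26−44.

(24) Sherstov, A. A. The Pattern Matrix Method. *SIAM J. Comput.* **2011**, *40*, 1969−2000.

(25) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002.
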